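# THE ADJUSTABLE ROBUST 1-MEDIAN PROBLEM ON A TREE WITH INTERVAL DATA: A QUASI-POLYNOMIAL BOUND THAT IS TIGHT UNDER ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** In Shigeno's adjustable robust model, a facility may be moved at a cost once the data are known. For an explicit list of scenarios, the resulting 1-median problem on a tree is polynomially solvable. We determine the complexity of its minmax regret version when the vertex weights, which may be negative, and the edge lengths range over intervals. For $n$ vertices and input length $L$, we give an exact algorithm running in $n^{O(\log n)}L^{O(1)}$ time. Under the Exponential Time Hypothesis (ETH), no algorithm running in $L^{o(\log L)}$ time finds an optimal location or approximates the optimal value within a factor of $2^n$.

**Keywords:** Discrete optimization, robust optimization, location problem, interval data, lower bound

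## 1. Introduction

A facility must often be sited before demands and travel times are known. Robust optimization judges a site by its worst scenario, where the scenarios are either listed or described by an interval for each parameter [13]. The 1-median problem on a tree is tractable under both descriptions. In particular, Burkard and Dollani [3] solved its minmax regret version in $O(n^2)$ time for interval lengths and interval weights of either sign. Faster algorithms exist for nonnegative weights [2], whereas interval lengths make the problem NP-hard on general networks [1].

Shigeno [16] allowed the facility to be moved, at an exchange cost, after the scenario is revealed. For a list $S$ of scenarios, she solved this problem in $O(|S|^2n)$ time, again with uncertain lengths and weights of either sign. The interval case is not treated in [16], and we know of no later result on it. The model is related to recoverable robustness [14], in which interval data can remain tractable, as they do for spanning trees [11].

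This paper shows that the polynomial solvability in [3] and [16] does not survive their combination, unless ETH fails. With interval data, the adjustable minmax regret problem needs quasi-polynomial time, and this much time is enough. In particular, it is not NP-hard unless all of NP can be solved in quasi-polynomial time. The lower bound uses both negative weights and uncertain lengths.

The algorithm treats the total weight of the tree as a parameter. Its analysis adapts Gusfield's halving argument for parametric shortest paths [10], for which matching examples are known [4, 7, 15]. The lower bound stores a truth assignment in the total weight. Fearnley, Ibsen-Jensen and Savani [6] similarly stored assignments in the clock of a timed game. We also borrow the composition of sawtooth functions [17] and the device of carrying a signal together with its negation in a monotone circuit [9]. The main task is to carry out these operations with vertex weights on a tree.

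## 2. Adjustable Robust Optimization

Let $X$ be a set of solutions, $f^s(y)$ the cost of $y\in X$ in a scenario $s\in S$, and $x_s^*$ a minimizer of $f^s$. Let $c(x,y)$ be the cost of exchanging $x$ for $y$. The absolute and deviation problems of [16] are

$$(\mathrm{ARO})_A\qquad \min_{x\in X}\max_{s\in S}\min_{y\in X}\bigl(f^s(y)+c(x,y)\bigr),$$

$$(\mathrm{ARO})_D\qquad \min_{x\in X}\max_{s\in S}\min_{y\in X}\bigl(f^s(y)-f^s(x_s^*)+c(x,y)\bigr).$$

In [16] the exchange costs may also depend on $s$. If they range over independent intervals, their upper ends are always worst, so we take them to be fixed.

All data are rational and written in binary. We use ETH [12] only through its consequence that 3-SAT with $N$ variables cannot be decided in $2^{o(N)}$ time. We also use cylindrical algebraic decomposition [5]. Given a first-order formula over the reals with rational coefficients, bounded degrees and a bounded number of variables, it finds a real algebraic solution, or reports that there is none, in polynomial time.

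## 3. Adjustable Robust 1-median Location on a Tree with Interval Data

### 3.1. Problem formulation

Let $G=(V,T)$ be a tree with $n\ge2$ vertices. A scenario consists of independent choices
$$w(v)\in[w^-(v),w^+(v)]\quad(v\in V),\qquad d(e)\in[d^-(e),d^+(e)]\quad(e\in T),$$
where $d^-(e)>0$. Each edge also has an exchange cost. A point of $G$ divides the length and the exchange cost of its edge in a fixed ratio, and $d(x,y)$ and $c(x,y)$ are measured along the path from $x$ to $y$.

The service cost is $f^s(y)=\sum_{v\in V}w(v)d(v,y)$. We omit $s$ when it is clear. Let $Z(x)$ be the objective of $(\mathrm{ARO})_D$ at a point $x$, and let $Z^*=\min_{x\in G}Z(x)$.

The function $f^s$ is linear on each edge, and so is $c(x,\cdot)$ once $x$ is made a vertex. Hence

$$Z(x)=\max_{z\in V}\max_{s\in S}\min_{y\in V\cup\{x\}}\bigl(f^s(y)-f^s(z)+c(x,y)\bigr).\tag{3.1}$$

When $G$ is rooted, $P(v)$ is the parent of $v$, $C(v)$ is its set of children, and $e_v=(P(v),v)$. Let $V_v$ consist of $v$ and its descendants, and let $n_v=|V_v|$. With $\theta=w(V)/2$, we have

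$$f(v)-f(P(v))=2d(e_v)\bigl(\theta-w(V_v)\bigr).\tag{3.2}$$

The following observation indicates where hard instances must be sought.

**Proposition 3.1** *At a given rational point $x$, the objective of $(\mathrm{ARO})_A$ can be evaluated in polynomial time. So can $Z(x)$ if all lengths are certain or all weights are nonnegative.*

**Proof.** For $(\mathrm{ARO})_A$ the weights $w^+$ are worst, and a linear program in $d$ remains. If the lengths are certain, each $z$ in (3.1) gives a linear program in $w$.

For nonnegative weights, root $G$ at $z$ and restrict (3.1) to scenarios in which $z$ is a 1-median. This means that $w(V_v)\le\theta$ for all $v\ne z$ [8]. By (3.2) the lengths $d^+$ are then worst, and a linear program in $w$ remains. □

### 3.2. Algorithm

Fix a root $z$ and a *threshold* $b(y)$ for each vertex $y$. We regard $\theta$ as a free parameter and tie it to the total weight only at the end. Define the strictly increasing function
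$$g_v(\xi)=2\max\{d^-(e_v)\xi,\ d^+(e_v)\xi\}.$$
Given weights and a *level* at some vertex, the levels of its descendants are defined by

$$\pi_v=\pi_{P(v)}+g_v\bigl(\theta-w(V_v)\bigr).\tag{3.3}$$

Weights on $V_v$ are *admissible* if they lie in their intervals and $\pi_y\ge b(y)$ for all $y\in V_v$. We repeatedly use the following monotonicity.

(M) For fixed $\theta$, no level decreases when weights are lowered or the starting level is raised.

For $v\ne z$, let $\beta_v(\theta)$ be the least level at $P(v)$ for which $w^-$ is admissible on $V_v$. Let $F_v(\pi,\theta)$ be the largest total of admissible weights on $V_v$ when the level at $P(v)$ is $\max\{\pi,\beta_v(\theta)\}$. For every $v$, put
$$\gamma_v=\max\bigl(\{b(v)\}\cup\{\beta_u\mid u\in C(v)\}\bigr),\qquad H_v=w^+(v)+\sum_{u\in C(v)}F_u,$$
$$R_v=\{(\pi,W,\theta)\mid \pi\ge\gamma_v(\theta),\ W\le H_v(\pi,\theta)\}.$$
Thus $(\pi,W,\theta)\in R_v$ means that, with level $\pi$ at $v$ itself, $V_v$ has admissible weights of total at least $W$.

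**Lemma 3.1** *For $\pi\ge\beta_v(\theta)$,*
$$F_v(\pi,\theta)=\max\{W\mid(\pi+g_v(\theta-W),W,\theta)\in R_v\}.\tag{3.4}$$
*The function $F_v$ is continuous and piecewise linear. For fixed $\theta$ it is nondecreasing and has at most $4n_v$ breakpoints.*

**Proof.** Let $W\ge w^-(V_v)$. By (M), the membership in (3.4) holds if and only if there are admissible weights of total exactly $W$. It holds for $W=w^-(V_v)$, which proves (3.4).

For the rest we use induction. The maximum in (3.4) is $\min\{A,B\}$, where
$$A=H_v(\pi+g_v(\theta-A),\theta),\qquad \pi+g_v(\theta-B)=\gamma_v(\theta).$$
By monotonicity these equations have unique solutions, which are continuous, piecewise linear and nondecreasing in $\pi$.

Fix $\theta$. The graph of $A$ is the image of the graph of $H_v$ under $(\pi',W)\mapsto(\pi'-g_v(\theta-W),W)$, which creates at most one breakpoint. The function $B$ has at most one. We have $A\le B$ exactly when $\pi'\ge\gamma_v(\theta)$, and $\pi'$ increases with $\pi$, so the minimum switches at most once. The extension below $\beta_v(\theta)$ adds at most one more breakpoint. □

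For $u\in C(v)$, define $\Psi_{v,u}(\pi,W,\theta)=(\pi',W',\theta)$ by
$$W'=\max\Bigl\{w^-(V_u),\ W-w^+(v)-\sum_{u'\in C(v)\setminus\{u\}}F_{u'}(\pi,\theta)\Bigr\},\qquad \pi'=\pi+g_u(\theta-W').$$
This map passes to $V_u$ as little weight as possible. For $y\in V_v$, let $\Psi_{v,y}$ be the composition of these maps along the path from $v$ to $y$, with $\Psi_{v,v}$ the identity.

**Lemma 3.2** *Let $u\in C(v)$. Then $(\pi,W,\theta)\in R_v$ if and only if $\Psi_{v,u}(\pi,W,\theta)\in R_u$ and*
$$\pi\ge b(v),\qquad \pi\ge\beta_{u'}(\theta)\quad(u'\in C(v)\setminus\{u\}).\tag{3.5}$$

**Proof.** If admissible weights of total at least $W$ exist, then (3.5) holds and $w(V_u)\ge W'$. Their level at $u$ is at most $\pi'$, so $(\pi',W',\theta)\in R_u$ by (M).

Conversely, take weights witnessing $(\pi',W',\theta)\in R_u$ and lower their total to $W'$. Give $v$ the weight $w^+(v)$, and give each other child's subtree its largest admissible total. The result is admissible and has total at least $W$. □

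A *piece* of a continuous piecewise linear map is an affine map that agrees with it on a nonempty open set. A map with $k$ pieces on an open convex set is affine on each cell of an arrangement of at most $k^2$ hyperplanes. To see this, take for each pair of pieces a hyperplane containing the set where they agree.

Consequently, in dimension at most three, a sum of $n$ such maps has $(nk)^{O(1)}$ pieces. Under composition the numbers of pieces at most multiply. Each $\beta_v$ is a maximum of at most $n$ functions with at most $n$ breakpoints each, so $\beta_v$ and $\gamma_v$ have $O(n^2)$ pieces.

**Lemma 3.3** *For fixed $\theta$, the map $\Psi_{v,y}(\cdot,\cdot,\theta)$ has $O(n^4)$ pieces.*

**Proof.** Put $Y=-W$. The map is a composition of order-preserving maps of the forms
$$(\pi,Y+h(\pi)),\qquad(\pi,\min\{Y,a\}),\qquad(\pi+h(Y),Y),$$
with $h$ continuous, piecewise linear and nondecreasing. Each is affine between certain axis-parallel *break lines*. The subtrees hanging off the path are disjoint, so Lemma 3.1 gives $O(n)$ break lines in total.

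Take the closed half-plane above or to the right of a break line, and pull it back through the preceding maps one at a time. Each resulting set is closed upwards. Its boundary, if nonempty, is therefore a monotone polygonal chain, which meets every axis-parallel line in a connected set. A pullback of the first or third form adds at most one corner per break line. One of the second form replaces the part above $Y=a$ by at most one vertical ray. Hence the final chain has $O(n)$ edges.

All these chains lie on $O(n^2)$ lines. The composition is affine on each of the $O(n^4)$ cells of their arrangement. □

**Lemma 3.4** *With $\theta$ variable, every $F_v$ and every $\Psi_{v,y}$ has $n^{O(\log n)}$ pieces.*

**Proof.** Say that $F_v$ has *class $j$* if $n_v\le2^j$, and that $\Psi_{v,y}$ has class $j$ if $n_v-n_y<2^j$. Maps of class 0 have $O(1)$ pieces. Choose $\nu=O(n^4)$ above this constant and above the numbers of pieces for fixed $\theta$ given by Lemmas 3.1 and 3.3.

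Call an open interval $J$ *$j$-good* if every map of class $j$ has at most $\nu$ pieces over $\theta\in J$. We show that a $j$-good interval can be cut into $n^{O(1)}$ intervals that are $(j+1)$-good, with an exponent independent of $j$. Starting from $\mathbb R$ and cutting for $\lceil\log_2n\rceil$ rounds then proves the lemma.

We first show that every map of class $j+1$ has $n^{O(1)}$ pieces over a $j$-good interval $J$.

Let $2^j<n_v\le2^{j+1}$, and let $v'$ be a lowest vertex of $V_v$ with $n_{v'}>2^j$. The maps $\Psi_{v,y}$, for $y$ on the path from $v$ to $v'$, have class $j$. So do the functions $F_u$ with $u\in C(v')$. By Lemma 3.2, $R_v$ is defined over $J$ by $O(n)$ inequalities between continuous functions with $n^{O(1)}$ pieces. Its boundary there is thus covered by $n^{O(1)}$ planes. By (3.4), a homeomorphism with at most two pieces maps the graph of $F_v$ on $\pi\ge\beta_v(\theta)$ into this boundary. Elsewhere $F_v=F_v(\beta_v(\theta),\theta)$. Hence $F_v$ has $n^{O(1)}$ pieces over $J$.

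Next let $2^j\le n_v-n_y<2^{j+1}$. Let $v'$ be the last vertex on the path from $v$ to $y$ with $n_v-n_{v'}<2^j$, and let $u$ be its successor. Then
$$\Psi_{v,y}=\Psi_{u,y}\circ\Psi_{v',u}\circ\Psi_{v,v'}.$$
The outer maps have class $j$, and the middle one involves only functions $F_{u'}$ of class $j+1$. Hence $\Psi_{v,y}$ has $n^{O(1)}$ pieces over $J$.

Each map of class $j+1$ is therefore affine on the $n^{O(1)}$ open cells of an arrangement over $J$. Cut $J$ at the ends of the projections of all these cells onto the $\theta$-axis, and let $J'$ be a resulting interval. A piece that occurs over $J'$ then occurs in the section at every $\theta\in J'$. Two distinct pieces have the same section for at most one $\theta$. Counting at a generic $\theta\in J'$ shows that the map has at most $\nu$ pieces over $J'$. □

**Theorem 3.1** *With interval data, and with weights and exchange costs of any sign, $(\mathrm{ARO})_D$ for the 1-median problem on a tree can be solved in $n^{O(\log n)}L^{O(1)}$ time. The optimal point and value are returned as real algebraic numbers.*

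**Proof.** Fix an edge $(p,q)$, put $\bar c=c(p,q)$, and let $x_\tau$ be its point at fraction $\tau$ from $p$. Fix a root $z$. After exchanging $p$ with $q$ and $\tau$ with $1-\tau$ if necessary, we have $p=P(q)$. Put $b(y)=-c(q,y)$ for $y\in V_q$, and $b(y)=-c(p,y)$ otherwise.

For given weights, the lengths attaining the maxima in (3.3) maximize all differences $f(y)-f(z)$ simultaneously. Give $z$ the level $\tau\bar c-t$. The term of $z$ in (3.1) is then at least $t$ if and only if some $w$ and $\theta=w(V)/2$ satisfy
$$\pi_y\ge b(y)\quad(y\notin V_q),\qquad \pi_y+(1-2\tau)\bar c\ge b(y)\quad(y\in V_q),$$
$$\pi_p+\tau g_q(\theta-w(V_q))\ge\tau\bar c.$$
These conditions are preserved by lowering weights or raising levels. We may therefore relax $w(V)=2\theta$ to $w(V)\ge2\theta\ge w^-(V)$, and the proof of Lemma 3.2 applies along the path from $z$ to $q$.

Write $(\hat\pi_v,W_v,\theta)=\Psi_{z,v}(\tau\bar c-t,2\theta,\theta)$. Suitable weights exist if and only if $2\theta\ge w^-(V)$, the levels $\hat\pi_v$ satisfy (3.5) at each step of the path, and
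$$\hat\pi_p+\tau g_q(\theta-W_q)\ge\tau\bar c,\qquad(\hat\pi_q+(1-2\tau)\bar c,\ W_q,\ \theta)\in R_q.$$

Compute the functions $F_v$ from the leaves upwards, and then the maps $\Psi_{z,v}$. Store each by its affine expressions on the cells of an arrangement, rebuilt from its actual pieces after every step. In fixed dimension each step takes time polynomial in the size of its operands. Every piece arises by fixing one alternative in each maximum and minimum of the recursion and solving a nonsingular linear system of order $O(n)$. Its coefficients thus have $L^{O(1)}$ bits. By Lemma 3.4, the computation takes $n^{O(\log n)}L^{O(1)}$ time.

Taking the disjunction over $z$, we express $Z(x_\tau)\ge t$ as $\exists\theta\,\Phi(\tau,t,\theta)$. Here $\Phi$ is a Boolean combination of $n^{O(\log n)}$ inequalities of degree at most two. A pair $(\tau,t)$ with $0\le\tau\le1$ is optimal on the edge exactly when $Z(x_{\tau'})\ge t$ holds for all $\tau'\in[0,1]$ and $Z(x_\tau)\ge t'$ fails for all $t'>t$. This formula has a bounded number of variables. We solve it by [5] and take the best edge. □

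### 3.3. A matching lower bound

Take a 3-CNF formula with $m^2$ variables and $M$ distinct clauses, where $1\le M\le8m^6$. We encode it in a tree with $2^{O(m)}$ vertices. Put
$$Q=2^{m+2},\qquad K=72Q^2M,\qquad\mu=\frac1{K^2Q},\qquad\eta=\frac{72Q}K=\frac1{QM}\le\frac18.$$

An edge has *type* $\ell$ if its length is $\ell/2$. We use the types $\frac12,1,2$ and the interval type $[\frac12,2]$. Levels are defined by (3.3), with $\theta$ again free. A vertex at level $\rho-\theta$ is said to have *height* $\rho$.

A *gadget* is a rooted tree whose inner vertices, including the root, have weight zero and no threshold. Each leaf has a threshold and, for the moment, the weight range $\mathbb R$ or $(-\infty,0]$. The gadget *realizes* $F$ if, whenever its root has height $\rho$, the totals of admissible weights form the interval $(-\infty,F(\rho,\theta)]$.

Identifying the roots of gadgets adds their functions. We can also hang a gadget from a new root by an edge of type $\ell$, called a *stem*. Suppose that it realized $\theta+E(\rho,\theta)$, with $E$ continuous and nondecreasing in $\rho$. A total of $\theta+\xi$ gives the old root the height $\rho-\ell\xi$. The new gadget therefore realizes $\theta+\xi$, where $\xi$ is the unique solution of

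$$\xi=E(\rho-\ell\xi,\theta).\tag{3.6}$$

For a stem of interval type, we take the larger of the solutions for $\ell=\frac12$ and $\ell=2$.

An unrestricted leaf with threshold $b$, on an edge of type $\ell$, realizes $\theta+(\rho-\theta-b)/\ell$. Writing $a^+=\max\{a,0\}$, we obtain the following gadgets.

| | Gadget | Function |
|---|---|---|
| (a) | one leaf of type 1 | $\rho-b$ |
| (b) | the same, with weight at most 0 | $\rho-b-(\rho-b)^+$ |
| (c) | one leaf of type $\frac12$, with $b=0$ | $2\rho-\theta$ |
| (d) | two leaves of type 2 | $\rho-b+\theta$ |
| (e) | three copies of (d), each on an interval stem, and three copies of (c) | $7\rho-b+(\rho-b)^+$ |

For (e), note that (3.6) gives $\xi=\max\{\frac23(\rho-b),\frac13(\rho-b)\}$ on each stem.

Every realized function is monotone in $\rho$. To obtain oscillation in $\theta$, we keep together with $F$ its reflection $F^*(\rho,\theta)=-F(-\rho,\theta)$.

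A *signal* is a continuous function $F$, with difference quotients in $\rho$ lying in $[0,6]$, together with gadgets realizing $F$ and $F^*$. Its *size* is the number of edges of the larger gadget. Each signal is assigned an *order* $j\ge0$, and its *value* is $\alpha(\theta)=\mu^{-j}F(0,\theta)$. By (a), (c) and (d), the function $2\rho+\theta$ is a signal of order 0 with value $\theta$.

A *profile* is a continuous function $\varphi:\mathbb R\to[0,1]$ with $\varphi(i/Q)\in\{0,1\}$ for $i=0,\dots,Q$, linear between these points and constant on each side of $[0,1]$.

**Lemma 3.5** *Let $F$ be a sum of at most three signals of order $j$, with total value $\alpha$ and total size $N$. For every profile $\varphi$, one can construct a signal of order $j+1$ and size at most $2N+O(K)$ whose value $\alpha'$ always lies in $[0,1]$ and satisfies*
$$|\alpha'(\theta)-\varphi(\alpha(\theta))|\le\eta\qquad\text{whenever }0\le\alpha(\theta)\le3.$$

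**Proof.** Put $\lambda=\mu^j$ and
$$\psi(\rho)=\frac\lambda{KQ}\,\varphi(-K\rho/\lambda).$$
Each $\chi\in\{\psi,\psi^*,0\}$ has slopes in $\{-1,0,1\}$. It is a constant of absolute value at most 1 plus at most $2Q$ terms $\pm(\rho-b)^+$ with $|b|\le1$.

Use one copy of (b) or (e) for each term. Their linear parts have total slope at most $14Q<K-2$. Adding copies of (a), one of which corrects the constant while the others have $b=0$, we realize $(K-2)\rho+\chi(\rho)$. This takes $O(K)$ edges and thresholds of absolute value at most $2Q+1$.

Add the gadget of $F$ and a copy of (d) with $b=0$. Hang the sum on a stem of type 1, and add (c) at the new root. By (3.6), the result realizes $\Gamma_\chi F=3\rho-\sigma$, where $\sigma=\rho-\xi$ solves

$$F(\sigma,\theta)+K\sigma+\chi(\sigma)=\rho.\tag{3.7}$$

The left side has slope at least $K-1$ in $\sigma$. Hence $\Gamma_\chi F$ is continuous, with difference quotients in $[0,3]$. The same construction applies to $F^*$, and changing the signs of $\rho$ and $\sigma$ shows that $(\Gamma_\chi F)^*=\Gamma_{\chi^*}F^*$. Therefore
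$$F'=\Gamma_\psi F+\Gamma_0F^*,\qquad(F')^*=\Gamma_{\psi^*}F^*+\Gamma_0F$$
define a signal of the required size.

To compute its value, let $\sigma_\psi$ and $\sigma_0$ solve (3.7) at $\rho=0$ for $\chi=\psi$ and $\chi=0$. Then $F'(0,\theta)=\sigma_0-\sigma_\psi$. There are difference quotients $\kappa,\kappa'\in[0,18]$ of $F$ such that
$$(K+\kappa)(\sigma_0-\sigma_\psi)=\psi(\sigma_\psi),\qquad\lambda\alpha+(K+\kappa')\sigma_\psi+\psi(\sigma_\psi)=0.$$
With $\zeta=-K\sigma_\psi/\lambda$, these equations become
$$\alpha'=\frac{\varphi(\zeta)}{1+\kappa/K},\qquad\Bigl(1+\frac{\kappa'}K\Bigr)\zeta=\alpha+\frac{\varphi(\zeta)}{KQ}.$$
The first gives $\alpha'\in[0,1]$ and $|\alpha'-\varphi(\zeta)|\le18/K$. For $0\le\alpha\le3$, the second gives $|\zeta-\alpha|\le54/K$. Since $\varphi$ is $Q$-Lipschitz, the total error is at most $(18+54Q)/K\le\eta$. □

One application of the lemma roughly doubles the size, but can multiply the number of oscillations by $2^m$. After $m$ applications there is room for all $2^{m^2}$ assignments.

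**Lemma 3.6** *One can construct $M$ signals of order $m+2$, with values in $[0,1]$ and total size $2^{O(m)}$, such that the following holds. If the formula is satisfiable, their total value is at least $M-\frac14$ for some $\theta\in[0,1]$. Otherwise it is at most $M-\frac34$ for every real $\theta$.*

**Proof.** Split the variables into $m$ blocks of $m$, and number the assignments of a block by $a=0,\dots,2^m-1$. Put
$$I_a=[(4a+1)/Q,\ (4a+2)/Q]\subseteq[\eta,1-\eta].$$
We specify three kinds of profile by the indices $i$ with $\varphi(i/Q)=1$.

- The *zigzag* has $i\equiv2\pmod4$. It rises from 0 to 1 on each $I_a$.
- The profile of a *literal* has $i=4a+1,4a+2$ for each assignment $a$ of its block that makes it true.
- The *step* has $i>Q/2$. It is 0 on $(-\infty,\frac12]$ and 1 on $[\frac58,\infty)$.

Starting from $\alpha_0(\theta)=\theta$, apply Lemma 3.5 repeatedly with the zigzag, obtaining values $\alpha_1,\dots,\alpha_m$.

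Suppose that $\alpha_j$ maps a compact interval $J$ onto some $I_a$. On $J$, the continuous function $\alpha_{j+1}$ then takes a value at most $\eta$ and a value at least $1-\eta$. Hence it maps a compact subinterval of $J$ onto any prescribed $I_{a'}$. By induction from $J=I_0$, every sequence $(a_1,\dots,a_m)$ admits a $\theta\in[0,1]$ with $\alpha_j(\theta)\in I_{a_j}$ for all $j\ge1$.

For a literal in block $j$, apply its profile to the $j$th signal, and then apply the step $m-j$ times. The result has order $m+1$. For a clause, apply the step to the sum of its three literal signals. Each use of a signal takes fresh copies of its gadgets, which realize the same functions. The total size is $O(M2^mK)=2^{O(m)}$.

Given a satisfying assignment, choose $\theta$ as above. Every true literal has value at least $1-\eta$, and hence so does every clause. The total is at least $M-1/Q$.

If the formula is unsatisfiable, take any real $\theta$. Since $\alpha_j(\theta)\in[0,1]$ for $j\ge1$, we can choose $a_j$ with $4a_j/Q\le\alpha_j(\theta)\le(4a_j+4)/Q$. This assignment falsifies some clause. The profiles of its literals vanish at the corresponding $\alpha_j(\theta)$, so each of their signals has value at most $\eta$. As $3\eta\le\frac12$, the clause has value at most $\eta$. The total is at most $M-1+\eta$. □

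Now put $\lambda=\mu^{m+2}$ and $\delta=\lambda/(36M)$. Let $G_0$, with root $r$, be the sum of the $M$ clause gadgets, two copies of (d) with $b=0$, and one copy of (a) with $b=\lambda(M-\frac12)$.

Intersect every leaf's weight range with $[-3K,3K]$, and give every inner vertex the threshold $-2$. For a scenario on $G_0$, let $\theta$ be half its total weight, and put
$$\bar\pi_y=f(y)-f(r)-\theta.$$

**Lemma 3.7** *If the formula is satisfiable, some scenario has $\bar\pi_y\ge b(y)+\delta$ at every vertex $y$ of $G_0$. Otherwise, every scenario has a leaf $y$ with $\bar\pi_y<b(y)$.*

**Proof.** Before the weights are truncated and the inner thresholds added, $G_0$ realizes $2\theta+E(\rho,\theta)$. Here $E(0,\theta)/\lambda$ is the total value of the clauses minus $(M-\frac12)$. The difference quotients of $E$ in $\rho$ lie in $[0,9M]$.

If the formula is unsatisfiable, then $E(0,\theta)<0$ for every $\theta$. Thus weights of total $2\theta$ violate some leaf threshold when $r$ has height 0. By (3.2), $\bar\pi_y$ is at most the corresponding level, which proves the second claim.

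If the formula is satisfiable, some $\theta\in[0,1]$ has
$$0=\lambda/4-9M\delta\le E(-\delta,\theta)\le1.$$
Give $r$ the height $-\delta$. Working downwards, give every subgadget its largest total. We check that these weights respect the added restrictions.

All inner heights lie in $[-1,1]$, by downward induction. Below a stem of type 1, equation (3.7) gives $|\sigma|\le5/K$, because $|F(0,\theta)|\le3$ and $|\chi|\le1$. Below an interval stem, the height is $(\rho+\ell b)/(1+\ell)$ with $|b|\le1$. Hence all inner levels are at least $-2$.

Every leaf has $|b|\le K$, and its weight is $0$ or $\theta+(\rho-\theta-b)/\ell$. This is at most $2K+5$ in absolute value. Lower the weight of the copy of (a) added last by $E(-\delta,\theta)$. The total is now $2\theta$, and all weights lie in $[-3K,3K]$.

Choose the lengths attaining (3.3). Each $\bar\pi_y$ is then the level of $y$ plus $\delta$. □

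**Theorem 3.2** *Assume ETH. For $(\mathrm{ARO})_D$ for the 1-median problem on a tree, with interval lengths and interval weights of either sign, no algorithm running in $L^{o(\log L)}$ time can do any one of the following:*

1. *find an optimal location;*
2. *approximate $Z^*$ within a factor of $2^n$;*
3. *approximate $Z(x)$ at a given vertex $x$ within a factor of $2^n$.*

*This holds even if every edge length is $1$, $2$, $4$ or the interval $[1,4]$. One may require in addition either that all exchange costs are positive, or that one is positive and all others are zero.*

**Proof.** We first make the thresholds of $G_0$ equal. For each leaf $y$ on an edge of type $\ell$, shift its weight interval by $(b(y)+2)/\ell$ and subtract the same amount from the weight of its parent. By (3.2), this subtracts $b(y)+2$ from $\bar\pi_y$ and changes neither $\theta$ nor any other $\bar\pi_v$.

Put $f_0=f(r)+\theta-2$. Lemma 3.7 now gives the following alternatives.

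- If the formula is satisfiable, some scenario has $f(y)\ge f_0+\delta$ throughout $G_0$.
- Otherwise, every scenario has a vertex $y$ of $G_0$ with $f(y)<f_0$.

Let $U=3K|V(G_0)|$, so that $|\theta|\le U/2$ in every scenario. Form $G$ by attaching a path $r,z_1,z_2$, in which $(r,z_1)$ has interval type and $(z_1,z_2)$ has type $\frac12$. Set $w(z_1)=-2U-4$ and $w(z_2)=U+4$, and add $U$ to $w(r)$. This changes neither $\theta$ nor the differences of $f$ within $G_0$. If $(r,z_1)$ takes type $\ell$, then (3.2) gives

$$f(z_1)=f(r)+\ell(\theta+U),\qquad f(z_2)=f_0+(\ell-\tfrac12)(\theta+U).\tag{3.8}$$

Give $(r,z_1)$ the exchange cost $\delta$. Give all other edges the cost $\varepsilon$, where $\varepsilon=0$ or $\varepsilon=8^{-n}\delta$.

Let $\tau(x)$ be 0 on $G_0$, 1 on $(z_1,z_2)$, and linear on $(r,z_1)$. Then

$$0\le c(x,y)-\delta|\tau(x)-\tau(y)|\le n\varepsilon.\tag{3.9}$$

We claim that $Z_0(x)\le Z(x)\le Z_0(x)+n\varepsilon$ at every point $x$, where
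$$Z_0(x)=\begin{cases}\delta\max\{\tau(x),1-\tau(x)\}&\text{if the formula is satisfiable,}\\ \delta\,\tau(x)&\text{otherwise.}\end{cases}$$

In any scenario with $\ell=2$, (3.8) gives $f(z_1)-f(r)\ge U$ and $f(z_2)-f(r)\ge U/4-2$. Both exceed $\delta$. Hence $f(y)-f(x_s^*)\ge\delta\tau(y)$ for all points $y$, and (3.9) yields $Z(x)\ge\delta\tau(x)$ in both cases.

Suppose that the formula is unsatisfiable. In every scenario, $f(z_1)>f(r)$ and $f(z_2)\ge f_0>\min_{y\in G_0}f(y)$. Thus $G_0$ contains a 1-median, and moving to it costs at most $\delta\tau(x)+n\varepsilon$.

Suppose that it is satisfiable. Take the scenario of the first alternative, with $\ell=\frac12$. Then $f(z_2)=f_0$, while $f\ge f_0+\delta$ on $G_0$ and on $(r,z_1)$. Hence $f(y)-f(x_s^*)\ge\delta(1-\tau(y))$ for all $y$, and (3.9) yields $Z(x)\ge\delta(1-\tau(x))$. In any scenario, moving to a 1-median costs at most $Z_0(x)+n\varepsilon$. This proves the claim.

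Since $n\varepsilon<\delta/4$, an optimal location has $\tau(x)>\frac14$ exactly when the formula is satisfiable. Moreover, $Z^*$ and $Z(r)$ are at least $\delta/2$ in the satisfiable case. Otherwise they lie between 0 and $n\varepsilon<4^{-n}\delta/2$. Each of the three tasks therefore decides satisfiability.

Finally, multiply all lengths by 4 and divide all weights by 4. This preserves $f$ and gives the stated lengths. The tree has $2^{O(m)}$ vertices, and the bounds on its weights have $O(m^2)$ bits. It is constructed in $2^{O(m)}$ time, so $L=2^{O(m)}$. A formula with $N$ variables is covered by $m=\lceil\sqrt N\rceil$. An $L^{o(\log L)}$ algorithm would decide it in $2^{o(m^2)}=2^{o(N)}$ time, contrary to ETH. □

## 4. Conclusion

Under ETH, the polynomial bound of [16] for $(\mathrm{ARO})_D$ cannot be extended from listed scenarios to interval data with weights of either sign. The extension takes quasi-polynomial time, and the logarithmic exponent in Theorem 3.1 is optimal up to a constant factor.

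Our hard trees have unbounded degree, and we leave the case of bounded degree open. We have also not determined whether the cases of Proposition 3.1, in which the objective is easy to evaluate, can all be minimized over the points of the tree in polynomial time.
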